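# Minimax estimation of the longitudinal component in joint models for left-truncated survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cohort with delayed entry contains only survivors, whose covariate trajectories do not represent the population. Su and Wang (2012) concluded that the mean and covariance of the random effects in their joint model cannot be recovered from such data. We determine how accurately they can be. We assume normal random effects, bounded parameters, an unspecified bounded baseline hazard, and a positive earliest entry time at which a positive fraction of subjects enter and are measured repeatedly. For the upper bounds, the basis linking the random effects to the hazard must stay in a pointed cone. The minimax rate for the mean is then $n^{-1/(2d)}$ whenever an algebraic degree $d\ge3$ of that basis is finite, and every such $d$ occurs. A random intercept in the hazard gives $n^{-1/6}$. When $d$ is infinite, uniformly consistent estimation is possible, but at no polynomial rate. Cumulative exposure to a polynomial trajectory gives $(\log\log n/\log n)^4$. For finite $d$ we also find the rate when a smaller incident cohort is added.

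## 1. Introduction

Joint models in the tradition of Wulfsohn and Tsiatis (1997) describe a biomarker by a mixed effects model and let its random effects act on the hazard of an event. With right-censored data, their finite-dimensional parameters can be estimated efficiently at the root-$n$ rate [Zeng and Cai (2005)].

Delayed entry changes the problem. Consider a study of aging that recruits nobody younger than 65. People with unfavorable trajectories are more likely to have died before that age, and the mortality that removed them is never observed. Su and Wang (2012) formulated a semiparametric joint model for such left-truncated and right-censored (LTRC) data. They argued from the score equations that the parameter $\alpha=(\mu,\Sigma)$ of the normal random effects is not identifiable, and left its recovery as the main caveat of their paper. Later likelihood methods condition on survival to entry and use a finite-dimensional baseline hazard [Crowther et al. (2016); see Böhnstedt et al. (2023) for recurrent events]. The chosen form then determines the hazard before entry. To our knowledge, no minimax rate for $\alpha$ is available when that hazard is unspecified.

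We find these rates when the earliest entry time is positive, under conditions (C1)–(C3) of Section 3. The parameter $\alpha$ is then identifiable, and even uniformly estimable, but never uniformly at the root-$n$ rate. The rate depends on the polynomial identities satisfied by the basis functions in the hazard. For example, take a linear trajectory with random intercept and slope. The minimax rate for $\mu$ is $n^{-1/6}$ if the hazard depends on the current value, and $(\log\log n/\log n)^4$ if it depends on the area under the trajectory. The lower bounds hold even when the association parameter is known and the random effects of all enrolled subjects are observed.

The closest phenomena known to us concern parametric models with singular information, including normal selection models [Lee and Chesher (1986), Rotnitzky et al. (2000)]. For skew-symmetric families, Hallin and Ley (2014) obtain the rates $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/8}$, and show that nothing slower occurs. Here the selection function is infinite-dimensional and the hierarchy does not stop. Kontonis, Tzamos and Zampetakis (2019) estimate a normal law truncated to an unknown set, whereas selection by survival is smooth and is seen through measurement error.

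Several of our tools are borrowed. Moduli of continuity come from Donoho and Liu (1991), and the use of moment matching with polynomial approximation from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). An algebraic degree also governs sample size in the orbit recovery problems of Bandeira et al. (2023).

Section 2 describes the model and defines the degree. Section 3 gives the estimator and the general theorems, Section 4 works out examples, and Section 5 adds an incident cohort. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Joint modeling with an unobserved initial period

### 2.1. The model

A member of the population has random effects $A\sim N_q(\mu,\Sigma)$. A visit at time $s_j$ produces

$$W_j=g(s_j)^TA+\varepsilon_j,$$

with independent $N(0,\sigma^2)$ errors that are independent of everything else. Given $A$, the survival time $Y$ has hazard

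$$\lambda(t)\exp\{\beta h(t)^TA\}.\tag{2.1}$$

The functions $g$ and $h$ are known. Su and Wang take $h=g$. Allowing them to differ covers other standard links, such as cumulative exposure, $h(t)=\int_0^tg$.

The entry time $T$ and the end of follow-up $U$ satisfy $0<\tau_1\le T\le U\le\tau_2$. Together with the visit schedule, they are independent of $(A,Y)$ and have a fixed law. A subject is enrolled if $Y\ge T$. We then observe $T$, $Z=\min(Y,U)$, $\Delta=I(Y\le U)$, and the visits in $[T,Z]$. The sample consists of $n$ independent enrolled subjects.

Write $|\cdot|$ for the Euclidean or operator norm, and fix $K\ge2$. The space $\Theta$ consists of all $\theta=(\mu,\Sigma,\sigma^2,\beta,\lambda)$ with $|\mu|\le K$ and $|\beta|\le1$, and with $\sigma^2$, the values of $\lambda$ and the eigenvalues of $\Sigma$ in $[1/K,K]$. Put $\alpha_1=\mu$ and $\alpha_2=\Sigma$. For $r=1,2$, define

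$$R_{n,r}=\inf_{\hat\alpha_r}\sup_{\theta\in\Theta}E_\theta|\hat\alpha_r-\alpha_r|.$$

Let $R_{n,r}(b)$ be the same quantity with the supremum restricted to $|\beta|=b$.

### 2.2. Selection before entry

Let $\Omega=\Sigma^{-1}$ and $\eta=\Omega\mu$. The density of $A$ given $Y\ge t$ is

$$p_t(a)\propto\exp\{\eta^Ta-\tfrac12a^T\Omega a-H_t(a)\},\qquad H_t(a)=\int_0^te^{\beta h(u)^Ta}\lambda(u)\,du.\tag{2.2}$$

The linear and quadratic terms of $H_{\tau_1}$ are confounded with $\eta$ and $\Omega$. They must be inferred from the terms of degree three and higher.

For a multi-index $j$, write $h^j=\prod_lh_l^{j_l}$, $|j|=\sum_lj_l$ and $j!=\prod_lj_l!$. Let $\mathcal P_k\subset L^1[0,\tau_1]$ be the span of $\{h^j:3\le|j|\le k\}$, with $\mathcal P_2=\{0\}$. The *degrees* of $h$ are

$$d_r=\min\{k\ge3:\ h^i\in\mathcal P_k\text{ for all }|i|=r\},\qquad r=1,2,$$

where $\min\emptyset=\infty$.

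We also need a quantitative version. Time integrals without limits are over $[0,\tau_1]$. Let $\mathcal W(b,\xi)$ be the set of measurable $w$ with $|w|\le1$ and

$$b^{|j|}\Big|\int h^jw\Big|\le\xi\sqrt{|j|!}\qquad\text{for all }|j|\ge3.$$

These are the changes in the hazard before entry that are hard to detect at noise level $\xi$. Their largest effects on $\mu$ and $\Sigma$ are measured by

$$\rho_1(b,\xi)=\sup_{w\in\mathcal W(b,\xi)}\Big\{b\Big|\int hw\Big|+b^2\Big|\int hh^Tw\Big|\Big\},\qquad \rho_2(b,\xi)=\sup_{w\in\mathcal W(b,\xi)}b^2\Big|\int hh^Tw\Big|.$$

Rescaling $w$ shows that

$$\rho_r(b,x\xi)\le\max(1,x)\,\rho_r(b,\xi).\tag{2.3}$$

## 3. Minimum distance estimation and minimax rates

We use three regularity conditions.

* **(C1)** The function $h$ has bounded variation on $[0,\tau_2]$ and is not almost everywhere zero on $[0,\tau_1]$.
* **(C2)** There is $s\in[\tau_1,\tau_2)$ such that $h$ is not almost everywhere zero on $[s,\tau_2]$ and the following event has positive probability: $T=\tau_1$, $U=\tau_2$, and more than $q$ visits are scheduled in $[\tau_1,s]$, with vectors $g(s_j)$ spanning $\mathbb R^q$.
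* **(C3)** There is a vector $v$ with $v^Th(t)\ge|h(t)|$ for all $t\le s$.

Su and Wang also assume bounded variation and an atom at the earliest entry time. Condition (C3) holds if the span of the components of $h$ contains the constants, or if all components are nonnegative.

Let $M_t$ be the moment generating function of $p_t$, and put

$$\psi(t)=M_t(\beta h(t)),\qquad N(t)=\int_{\tau_1}^t\lambda(u)\psi(u)\,du.$$

Thus $N$ is the marginal cumulative hazard after $\tau_1$. For a large constant $L$, set $\|M\|_*=\sup_{z\in\mathbb C^q}|M(z)|e^{-L|z|^2}$. We compare triples $(\beta,N,M_s)$ by the distance

$$|\beta-\beta'|+\sup_{[\tau_1,s]}|N-N'|+\|M_s-M_s'\|_*.\tag{3.1}$$

Lemma A.2 constructs a root-$n$ estimator of the triple. The triples arising from $\Theta$ form a separable set, so we may fix a sequence in $\Theta$ whose triples are dense in it. Let $\hat\theta$ be the first member whose distance from the estimated triple is within $n^{-1/2}$ of the infimum. Its components give $\hat\alpha_1$ and $\hat\alpha_2$.

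Define

$$\zeta_k(b)=\frac{b^{k+1}}{\sqrt{(k+1)!}},\qquad k_n(b)=\min\{k\ge2:\zeta_k(b)\le n^{-1/2}\},\qquad \ell_n=\frac{\log n}{\log\log n}.$$

**Theorem 1 (Risk bounds for a general basis).** *Under (C1)–(C3) there are constants $c>0$ and $C_0>1$ such that, with $D=C_0^{k_n(b)}$, for all large $n$, all $b\in[0,1]$ and $r=1,2$,*

$$R_{n,r}(b)\ge c\{n^{-1/2}+\rho_r(b,n^{-1/2}/D)\},$$

$$\sup_{\theta\in\Theta:\,|\beta|=b}E_\theta|\hat\alpha_r-\alpha_r|\le C_0\{Dn^{-1/2}+\rho_r(b,Dn^{-1/2})\}.$$

*Moreover, $R_{n,r}\to0$. The lower bound needs only that $h$ be bounded. It remains valid if $\beta$, $\sigma^2$ and $\lambda$ on $(\tau_1,\tau_2]$ are known and each enrolled subject's $A$ is observed.*

The estimator does not use $b$. Since $k_n(b)\le k_n(1)\sim\ell_n$, we have $D=n^{o(1)}$ uniformly in $b$. For fixed $\kappa>0$, the factor $D$ is bounded on $b\le n^{-\kappa}$. This is enough to obtain exact global rates.

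**Theorem 2 (The degree determines the rate).** *Assume (C1)–(C3), and let $r\in\{1,2\}$.*

*(i) If $d_r<\infty$, then*

$$R_{n,r}\asymp n^{-r/(2d_r)}.$$

*For each $\kappa>0$, uniformly in $0<b\le n^{-\kappa}$,*

$$R_{n,r}(b)\asymp n^{-1/2}+\min\{b^r,\ n^{-1/2}b^{r-d_r}\}.\tag{3.2}$$

*For the remaining $b\le1$, (3.2) holds up to a factor $n^{o(1)}$.*

*(ii) If $d_r=\infty$, then $n^\kappa R_{n,r}\to\infty$ for every $\kappa>0$.*

*(iii) The degree $d_r$ is finite if and only if some polynomial $Q$ with $Q(0)=1$ satisfies $Q(h(t))h(t)=0$ almost everywhere on $[0,\tau_1]$.*

A polynomial rate is therefore attainable exactly when the nonzero values of $h$ before entry lie, up to a null set of times, on an algebraic hypersurface that misses the origin.

## 4. Examples

### 4.1. Bases of finite degree

Suppose that $u^Th\equiv1$ for some vector $u$, as in any current-value model with a random intercept. For $|i|=r$ we have $h^i=h^i(u^Th)^{3-r}$, so $d_1=d_2=3$. Under (C1) and (C2),

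$$R_{n,1}\asymp n^{-1/6},\qquad R_{n,2}\asymp n^{-1/3},$$

whatever the other basis functions are.

Formula (3.2) also shows when correcting for selection can improve the rate. Averaging the least squares estimates of $A$ among survivors, with no correction, estimates $\mu$ with error $O(n^{-1/2}+|\beta|)$; see Lemma A.1. This is rate optimal for $|\beta|\le n^{-1/6}$. When $n^{-1/2}\ll|\beta|\le n^{-1/6}$, the association is detectable, yet no estimator reduces the order of the worst-case error.

Next take $g(t)=h(t)=(e^t,e^{-\omega t})^T$ with $\omega>0$. Distinct exponentials are linearly independent. If $\omega=l_1/l_2$ in lowest terms, then $h^j=h^i$ exactly when $j-i$ is an integer multiple of $(l_1,l_2)$. Hence $d_1=l_1+l_2+1$. Taking $\omega=1,2,3,\ldots$ produces all the rates $n^{-1/6},n^{-1/8},n^{-1/10},\ldots$. For irrational $\omega$ the degree is infinite.

### 4.2. Bases of infinite degree

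**Theorem 3 (Subpolynomial rates).** *Assume (C1)–(C3), and let $r\in\{1,2\}$.*

*(i) If $h_l(t)=c_lt^l$ with $c_l>0$ for $l=1,\ldots,q$, then for every fixed $b\in(0,1]$,*

$$R_{n,r}\asymp R_{n,r}(b)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2r+2}.$$

*(ii) Let $q=1$, and let $h$ be Lipschitz on $[0,\tau_1]$ with range $[x_-,x_+]$, where $0<x_-<x_+$. Put $\gamma=\operatorname{arcosh}\{(x_++x_-)/(x_+-x_-)\}$. Then*

$$R_{n,r}=\exp\{-(1+o(1))\sqrt{2r\gamma\log n}\},$$

*and $R_{n,r}(b)=\exp\{-(\gamma+o(1))\ell_n\}$ for every fixed $b\in(0,1]$.*

Part (i) covers a pure random slope and cumulative exposure to a polynomial trajectory. Part (ii) covers a random amplitude, such as $Ae^{-t}$. In both parts the rate is subpolynomial even at a fixed nonzero association.

## 5. Design example: Adding an incident cohort

Suppose that $m$ further subjects, independent of the first sample, enter at time zero. Their follow-up and visit times have a fixed law, independent of $(A,Y)$, with $U\le\tau_2$ and $P(U\ge\tau_1)>0$.

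**Theorem 4 (Combined cohorts).** *Assume (C1)–(C3) and $d=d_1<\infty$, and fix $\kappa\in(0,1)$. Uniformly in $1\le m\le n^{1-\kappa}$, the minimax risk for $\mu$ over $\Theta$ based on both samples is of exact order*

$$m^{-1/2}(m/n)^{1/(2d)}.$$

With a random intercept in the hazard, the rate is $m^{-1/3}n^{-1/6}$. For instance, if $m\asymp n^{1/3}$, neither sample alone can improve on $n^{-1/6}$, while together they attain $n^{-5/18}$.

## 6. Conclusions and discussion

Under our conditions, the obstacle noticed by Su and Wang is a loss of rate, and $\alpha$ remains identifiable. The loss ranges from polynomial to logarithmic according to the link between trajectory and hazard. Our proofs do not use their modified likelihood or its asymptotic theory.

The upper bounds depend on normality, because all departure from it among survivors is attributed to selection. The lower bounds carry over to any larger family of random effects distributions. The estimator is a theoretical construction, and we make no claim about its computation. We do not treat entry times that accumulate at zero or upper bounds without (C3). We also leave open whether the factor $n^{o(1)}$ in the last part of Theorem 2(i) can always be removed.

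## Appendix

Constants $c,C$ may change from line to line. They may depend on $g,h,K$ and the design law, but not on $n,m,k,b$ or $\theta$. A prime marks a quantity computed under $\theta'$, and a dot marks a derivative.

### A.1. Two preliminary lemmas

The function $H_t$ is nonnegative and uniformly bounded on the unit ball. Hence every $p_t$ with $t\le\tau_2$, and also the density of $A$ among enrolled subjects, satisfies

$$p(a)\le Ce^{-c|a|^2}\ \text{ for all }a,\qquad p(a)\ge c\ \text{ for }|a|\le1.\tag{A.1}$$

For an entire function $f(a)=\sum_jf_ja^j$, define the seminorm

$$\|f\|=\sum_{|j|\ge1}|f_j|B^{|j|}\sqrt{|j|!}.$$

We first choose $L$ large enough for Lemma A.2, and then $B\ge1$ large enough for Lemma A.1.

**Lemma A.1.** *Let the densities $p,p'$ satisfy (A.1), with moment generating functions $M,M'$.*

*(i) $\|f-f(0)\|_{L^2(p)}\le C\|f\|$ and $|\int f(p-p')\,da|\le\|f\|\,\|M-M'\|_*$.*

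*(ii) If $f=\log(p/p')$ is entire, then $\mathrm{KL}(p,p')\le C\|f\|^2$. The means of $p,p'$ differ by at most $C\|f\|$, as do $M(z),M'(z)$ for $z$ in a fixed bounded subset of $\mathbb R^q$.*

*(iii) The map from $x$ to the function $a\mapsto e^{x^Ta}$ is Lipschitz for $\|\cdot\|$ on bounded sets. If $|x|\le b\sup|h|$ with $b\le1$, the terms of degree above $k\ge2$ have seminorm at most $C^k\zeta_k(b)$.*

*Proof.* (i) By (A.1), $\|a^j\|_{L^2(p)}\le C^{|j|}\sqrt{|j|!}$ for $|j|\ge1$. This gives the first bound and justifies termwise integration. Cauchy's estimate on the polydisc of radius $\sqrt l$, where $l=|j|$, gives

$$\Big|\int a^j(p-p')\,da\Big|\le j!\,l^{-l/2}e^{Lql}\|M-M'\|_*\le\sqrt{l!}\,e^{Lql}\|M-M'\|_*.$$

The second bound follows when $B\ge e^{Lq}$.

(ii) The densities proportional to $p^y(p')^{1-y}$, $0\le y\le1$, satisfy (A.1) with uniform constants. Along this path,

$$\int F(p-p')\,da=\int_0^1\operatorname{Cov}_y(F,f)\,dy.$$

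Apply Cauchy–Schwarz and (i), taking $F$ to be $f$, a coordinate, or $e^{z^Ta}$. For $F=f$, the left side is the sum of the two Kullback–Leibler divergences.

(iii) The first claim follows by termwise differentiation. The terms of degree $l$ have seminorm $(B|x|_1)^l/\sqrt{l!}$. Sum over $l>k$, using $(k+1+i)!\ge(k+1)!\,i!$. ∎

**Lemma A.2.** *Under (C1) and (C2), there are estimators $(\hat\beta,\hat N,\hat M)$ and an event $\mathcal E$ with $P_\theta(\mathcal E^c)\le e^{-cn}$ such that their distance (3.1) from $(\beta,N,M_s)$, multiplied by $I_{\mathcal E}$, has expectation at most $Cn^{-1/2}$.*

*Proof.* Let $G_i$ be the design matrix of subject $i$'s visits in $[\tau_1,s]$. Call the subject *usable* if $T_i=\tau_1$, $Z_i\ge s$, the matrix has more than $q$ rows, and $G_i^TG_i\succeq c_1I$. For small $c_1>0$, condition (C2) gives

$$\pi(t):=P_\theta(\text{usable},\ Z\ge t)\ge c,\qquad s\le t\le\tau_2.$$

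Let $\mathcal E$ be the event that at least $cn/2$ subjects are usable.

For usable subjects, least squares gives $\hat A_i=A_i+N(0,\sigma^2V_i)$, where $V_i=(G_i^TG_i)^{-1}$. Given the usable set and its schedules, the $A_i$ are independent with density $p_s$. Average the residual mean squares and clip the result to $[1/K,K]$. This gives $\hat\sigma^2$ with $E(\hat\sigma^2-\sigma^2)^2\le C/n$. Empty averages are taken to be zero.

*Step 1. Estimation of $M_s$.* Let $\hat M(z)$ be the average over usable subjects of $\exp\{z^T\hat A_i-\hat\sigma^2z^TV_iz/2\}$. Define $\tilde M$ in the same way with the true $\sigma^2$. It is conditionally unbiased, and a variance bound gives

$$E\,I_{\mathcal E}|\tilde M(z)-M_s(z)|\le Cn^{-1/2}e^{C_2|z|^2},$$

where $C_2$ does not depend on $L$. For entire $F$, the mean value inequality on unit balls gives $\|F\|_*\le C\int_{\mathbb C^q}|F(z)|e^{-L|z|^2/2}\,dz$. Hence $E\,I_{\mathcal E}\|\tilde M-M_s\|_*\le Cn^{-1/2}$ when $L>2C_2$.

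For large $L$, the norm $\|\hat M-\tilde M\|_*$ is at most $C|\hat\sigma^2-\sigma^2|$ times the average of $e^{c|\hat A_i|^2}$. Here $c$ can be chosen so that this average has bounded second moment. Cauchy–Schwarz completes the step.

*Step 2. Estimation of $N$.* Use the Nelson–Aalen estimator from the subjects with $T=\tau_1$. On $\mathcal E$, at least $cn$ of them are at risk throughout $[\tau_1,s]$. The error therefore agrees on $\mathcal E$ with a stopped martingale whose predictable variation is at most $C/n$ [Andersen et al. (1993), Section IV.1]. Apply Doob's inequality.

*Step 3. Estimation of $\beta$.* We use a pairwise version of the corrected score idea [Nakamura (1992)]. Let $J_{il}$ indicate that $i$ and $l$ are usable, $\Delta_i=1$ and $Z_l\ge Z_i$. Put

$$\hat\Phi(x,y)=\frac1{n(n-1)}\sum_{i\ne l}J_{il}\exp\Big\{-\frac x2h(Z_i)^T(\hat A_i-\hat A_l)-\frac{x^2y}8h(Z_i)^T(V_i+V_l)h(Z_i)\Big\}.$$

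At $y=\sigma^2$ the second term cancels the effect of measurement error, so the expectation is

$$\Phi(x)=\int_s^{\tau_2}\lambda(t)\pi(t)^2M_t\{(\beta-x/2)h(t)\}\,M_t\{xh(t)/2\}\,dt.$$

This is invariant under $x\mapsto2\beta-x$, so $\dot\Phi(\beta)=0$. Differentiating twice inserts the factor $\{h(t)^T(a-\tilde a)\}^2/4$ in the integral against $p_t(a)p_t(\tilde a)$. By (A.1) and (C2), $\ddot\Phi\ge c\int_s^{\tau_2}|h|^2>0$ on $[-1,1]$.

Let $\hat\beta$ be the smallest minimizer of $|\partial_x\hat\Phi(x,\hat\sigma^2)|$ on $[-1,1]$. Then

$$|\hat\beta-\beta|\le C\sup_{|x|\le1}|\partial_x\hat\Phi(x,\hat\sigma^2)-\dot\Phi(x)|.$$

The kernel and its first two derivatives are bounded by $CJ_{il}e^{C|\hat A_i|+C|\hat A_l|}$. Replacing $\hat\sigma^2$ by $\sigma^2$ thus costs $Cn^{-1/2}$ in expectation. The remaining supremum has the same order, by $\sup|F|\le\int_{-1}^1(|F|+|\dot F|)$ and the variance bound for U-statistics. ∎

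### A.2. Proof of the upper bound in Theorem 1

Let the triples of $\theta,\theta'\in\Theta$ be at distance at most $\epsilon$, and let $|\beta|=b$ and $k\ge2$. Put $f_t=\log(p_t/p_t')$. By (2.2) and Lemma A.1(iii), $\|f_t\|\le C$.

*Step 1. The survivors at time $s$.* We show that

$$\|f_s\|\le C^k\{\epsilon+\zeta_k(b)\}.\tag{A.2}$$

This is trivial if $\epsilon>k^{-1/2}$, so assume otherwise. With $v$ from (C3) and $\operatorname{sgn}(0)=1$, consider the cube

$$\mathcal Q=-\operatorname{sgn}(\beta)\sqrt k\,\big(v+[-q^{-1/2},q^{-1/2}]^q\big).$$

For $a\in\mathcal Q$ and $t\le s$, we have $\beta h(t)^Ta\le0$ and $\beta'h(t)^Ta\le C\epsilon\sqrt k\le C$. Thus $H_s$ and $H_s'$ are bounded on $\mathcal Q$, and both densities are at least $C^{-k}$ there. Since $\min(p_s,p_s')f_s^2\le f_s(p_s-p_s')$ pointwise, Lemma A.1(i) gives

$$\|f_s\|_{L^2(\mathcal Q)}^2\le C^k\epsilon\|f_s\|.\tag{A.3}$$

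Every polynomial $P$ of degree at most $k$ satisfies

$$\|P\|\le C^k\|P\|_{L^2(\mathcal Q)}.\tag{A.4}$$

To see this, expand $P(\sqrt k\,x)$ in tensor Legendre polynomials on the fixed cube $\mathcal Q/\sqrt k$. Their absolute coefficient sums are at most $C^k$, so $\sum_j|P_j|k^{|j|/2}\le C^k\|P\|_{L^2(\mathcal Q)}$. Now use $|j|!\le k^{|j|}$.

Let $P$ be the Taylor polynomial of $f_s$ of degree $k$. The remainder comes only from $H_s$ and $H_s'$. By Lemma A.1(iii), its seminorm is at most $C^k\zeta_k(b)+C\epsilon$. By Lemma A.1(i) and the lower bound on $p_s$, its $L^2(\mathcal Q)$ norm is at most $C^k\{\zeta_k(b)+\epsilon\}$. Combining these facts with (A.3) and (A.4),

$$\|f_s\|\le C^k\{(\epsilon\|f_s\|)^{1/2}+\epsilon+\zeta_k(b)\}.$$

This implies (A.2).

*Step 2. Going back to time $\tau_1$.* The function $\psi$ lies between two positive constants. It has uniformly bounded variation, because $M_t(z)$ is Lipschitz in $(t,z)$ on bounded sets and (C1) holds. Put $F_u(a)=e^{\beta h(u)^Ta}/\psi(u)$. Up to a constant in $a$,

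$$f_t=f_s+\int_t^sF_u\,d(N-N')(u)+\int_t^s(F_u-F_u')\,dN'(u).\tag{A.5}$$

For $|j|\ge1$, the $j$th Taylor coefficient of $F_u$ has supremum and variation at most $(Cb)^{|j|}/j!$. Integration by parts therefore bounds the seminorm of the first integral by $Cb\sup|N-N'|$.

By Lemma A.1(ii), $|\psi(u)-\psi'(u)|\le C(\epsilon+\|f_u\|)$. By part (iii), the same bound holds for $\|F_u-F_u'\|$. Hence

$$\|f_t\|\le\|f_s\|+C\epsilon+C\int_t^s\|f_u\|\,du.$$

Gronwall's inequality extends (A.2) to $f_{\tau_1}$.

*Step 3. Reading off the parameters.* Put $w=(\lambda-\lambda')/K$ on $[0,\tau_1]$, so that $|w|\le1$. Replacing $\beta'$ by $\beta$ in $H'_{\tau_1}$ costs $C\epsilon$. Therefore

$$\Big\|(\eta-\eta')^Ta-\tfrac12a^T(\Omega-\Omega')a-K\int e^{\beta h^Ta}w\Big\|\le\xi:=C^k\{\epsilon+\zeta_k(b)\}.$$

The coefficients of degree at least three show that $w\in\mathcal W(b,\xi)$. Those of degrees one and two give

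$$|\eta-\eta'|\le C\Big(\xi+b\Big|\int hw\Big|\Big),\qquad|\Omega-\Omega'|\le C\Big(\xi+b^2\Big|\int hh^Tw\Big|\Big).$$

Consequently $|\alpha_r-\alpha_r'|\le C\{\xi+\rho_r(b,\xi)\}$.

*Step 4. Taking expectations.* Take $\theta'=\hat\theta$ and $k=k_n(b)$. The distance $\epsilon$ is at most $n^{-1/2}$ plus twice the error in Lemma A.2. Thus $E\,I_{\mathcal E}\xi\le Dn^{-1/2}$ for large $C_0$. By (2.3),

$$\rho_r(b,\xi)\le(1+\xi\sqrt n/D)\,\rho_r(b,Dn^{-1/2}).$$

The loss is bounded on $\mathcal E^c$, so the upper bound follows. Uniform consistency is proved in Section A.4. ∎

### A.3. Proof of the lower bound in Theorem 1

*Step 1. Reduction to the survivors at time $\tau_1$.* Suppose $\theta$ and $\theta'$ share $\beta$, $\sigma^2$ and the hazard after $\tau_1$. Given $A$ and enrollment, the observations have the same law under both. The density of $A$ among enrolled subjects is proportional to

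$$p_{\tau_1}(a)\,P(Y\ge T\mid Y\ge\tau_1,A=a),$$

and the second factor is common to both. By Lemma A.1(ii), the divergence between the two samples, even with the $A_i$ revealed, is at most $Cn\|f_{\tau_1}\|^2$. If this is at most $1/2$, Pinsker's inequality and the two-point argument show that every estimator has risk at least $|\alpha_r-\alpha_r'|/4$ at one of the two parameters.

*Step 2. Two hard-to-distinguish populations.* Let $\theta$ have $|\mu|\le1$, $\Sigma=I$, $\sigma^2=1$, $\beta=b$ and $\lambda\equiv1$. For $w\in\mathcal W(b,\xi)$ and a small constant $\delta>0$, define $\theta'\in\Theta$ by

$$\lambda'=1+\delta wI_{[0,\tau_1]},\qquad\eta'=\mu+\delta b\int hw,\qquad\Omega'=I-\delta b^2\int hh^Tw.\tag{A.6}$$

The linear and quadratic terms cancel, leaving

$$f_{\tau_1}(a)=\text{const}+\delta\sum_{|j|\ge3}\frac{b^{|j|}a^j}{j!}\int h^jw.\tag{A.7}$$

Let $k=k_n(b)$ and split the sum at degree $2k+1$. The constraints on $w$ and Lemma A.1(iii) give

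$$\|f_{\tau_1}\|\le\delta C^k\{\xi+\zeta_{2k+1}(b)\}.$$

Now $\zeta_{2k+1}(b)\le\zeta_k(b)/\sqrt{(k+1)!}$, and $C^k/\sqrt{(k+1)!}$ is bounded in $k$. With $\xi=n^{-1/2}/D$ and $C_0$ large, we obtain $\|f_{\tau_1}\|\le C\delta n^{-1/2}$. Step 1 applies for small $\delta$.

*Step 3. Their separation.* We have $|\Sigma'-\Sigma|\ge c\delta b^2|\int hh^Tw|$ and

$$\mu'-\mu=\delta\Sigma'\Big\{b\int hw+b^2\Big(\int hh^Tw\Big)\mu\Big\}.$$

For a suitable $\mu$ in the unit ball, the expression in braces has norm at least $\max\{b|\int hw|,\ b^2|\int hh^Tw|\}$. Taking the supremum over $w$ gives the term $\rho_r$. Changing only $\eta$, or only $\Omega$, by $\delta n^{-1/2}$ gives the term $n^{-1/2}$. ∎

### A.4. Proofs of uniform consistency and Theorem 2

*Step 1. Two bounds on the modulus.* Let $|i|=r$ and $b>0$. By Hahn–Banach duality, there is $w$ with $|w|\le1$ that annihilates $\mathcal P_k$ and satisfies $\int h^iw=\operatorname{dist}_{L^1}(h^i,\mathcal P_k)$. Since $h$ is bounded, $w\in\mathcal W(b,C^k\zeta_k(b))$. Hence

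$$\rho_r(b,\xi)\ge b^r\operatorname{dist}_{L^1}(h^i,\mathcal P_k)\,\min\Big\{1,\frac{\xi}{C^k\zeta_k(b)}\Big\}.\tag{A.8}$$

Conversely, if $Q(x)=x^i+\sum_{3\le|j|\le k}c_jx^j$ and $w\in\mathcal W(b,\xi)$, then

$$\Big|\int h^iw\Big|\le\|Q(h)\|_{L^1}+\xi b^{-k}\sqrt{k!}\sum_j|c_j|.\tag{A.9}$$

We also always have $\rho_r(b,\xi)\le Cb^r$.

*Step 2. Uniform consistency.* Polynomials with no terms of degree below three form an algebra that separates points and has the origin as its only common zero. By the Stone–Weierstrass theorem, for any $\delta>0$ we can make $\|Q(h)\|_{L^1}\le\delta$ in (A.9). Treating $b<\delta$ and $b\ge\delta$ separately gives $\sup_b\rho_r(b,\xi)\le C\delta+C_\delta\xi$. Since $\sup_bDn^{-1/2}\to0$, we conclude that $R_{n,r}\to0$.

*Step 3. Finite degree.* Apply (A.8) with $k=d_r-1$ and some $h^i\notin\mathcal P_k$. Apply (A.9) with $k=d_r$ and $Q(h)=0$. Together they give

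$$\rho_r(b,\xi)\asymp\min\{b^r,\ \xi b^{r-d_r}\}.$$

For $r=1$ the quadratic term is absorbed because $d_2\le d_1+1$. That inequality follows on multiplying a representation of one component of $h$ by another component. Theorem 1 now gives the claims about (3.2).

The minimum in (3.2) is largest at $b=n^{-1/(2d_r)}$, where it equals $n^{-r/(2d_r)}$. This proves the global lower bound, and the upper bound over $b\le n^{-1/(4d_r)}$, where $D$ is bounded. For larger $b$, the risk of the same estimator is at most

$$n^{-1/2+(d_r-r)/(4d_r)+o(1)}=o(n^{-r/(2d_r)}).$$

*Step 4. Infinite degree.* For every fixed $k$, some $h^i$ with $|i|=r$ lies outside $\mathcal P_k$. Taking $b=n^{-1/(2k+2)}$ in (A.8) gives $R_{n,r}\ge c_kn^{-r/(2k+2)}$. This proves (ii).

*Step 5. The algebraic criterion.* Let $y(x)$ be the vector of monomials of degree $r$. If $d_r<\infty$, then $y(h)=S(h)y(h)$ almost everywhere, for some polynomial matrix $S$ with $S(0)=0$. The polynomial $Q=\det(I-S)$ has the required property. Conversely, given such a $Q$, the identity $h^i=h^i\{1-Q(h)\}^2$ expresses $h^i$ through monomials of degree at least three. ∎

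### A.5. Proof of Theorem 3

We use three classical inequalities for a polynomial $Q$ of degree at most $k$ on a fixed compact interval $I$ [DeVore and Lorentz (1993), Chapter 4]. They are due to Markov, Nikolskii and Bernstein, respectively:

$$\|\dot Q\|_\infty\le Ck^2\|Q\|_\infty,\qquad\|Q\|_\infty\le Ck^2\|Q\|_{L^1(I)},\qquad|Q(z)|\le e^{k\Gamma(z)}\|Q\|_\infty.$$

Here $\Gamma$ is the Green function of $\mathbb C\setminus I$ with pole at infinity. Write $T_\nu$ for the Chebyshev polynomial of degree $\nu$. In both bounds of Theorem 1 we have $\xi=n^{-1/2+o(1)}$, and additive terms of that order are negligible below.

*Step 1. Lower bound in (i).* Each element of $h_1^r+\mathcal P_k$ is a polynomial in $t$ of degree at most $qk$, with $r$th derivative $r!\,c_1^r$ at zero. The first two inequalities show that its $L^1$ norm is at least $ck^{-2r-2}$. For $k=\lceil2\ell_n\rceil$, we have $C^k\zeta_k(b)\le n^{-1+o(1)}\le\xi$. Apply (A.8).

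*Step 2. Upper bound in (i).* If $b<(\log n)^{-6}$, use $\rho_r\le Cb$. Otherwise put $x=t/\tau_1$, which is a multiple of $h_1(t)$, and define

$$u(x)=\frac{1-T_\nu(1-2x)}{2\nu^2x},\qquad Q_1=xu^4\{1-4\dot u(0)x\},\qquad Q_2=x^2u^4.$$

With $x=\sin^2\varphi$ we have $u=\sin^2(\nu\varphi)/(\nu\sin\varphi)^2$. Thus $u(0)=1$, $|\dot u(0)|\le\nu^2$, and $0\le u\le\min\{1,(\nu^2x)^{-1}\}$ on $[0,1]$. It follows that, for $l=1,2$,

$$Q_l=x^l+O(x^3),\qquad\|Q_l\|_{L^1[0,1]}\le C\nu^{-2l-2}.$$

Each $Q_l$ has degree at most $4\nu$ and absolute coefficient sum at most $C^\nu$.

Take $\nu=\lfloor\ell_n/100\rfloor$. The second term of (A.9) is at most $\xi n^{0.26+o(1)}$, so $|\int t^lw|\le C\ell_n^{-2l-2}$ for $l=1,2$. For $3\le l\le2q$, the constraints on $w$ directly give $|\int t^lw|\le C\xi b^{-2q}$. The entries of $h$ are multiples of powers $t^l$ with $l\ge1$, and those of $hh^T$ have $l\ge2$. This proves (i).

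*Step 3. Approximation bounds for (ii).* Let $I=[x_-,x_+]$. Then $\Gamma(0)=\gamma$, and $\Gamma$ is smooth near zero. Let $Q=x^r+O(x^3)$ have degree at most $k$. Cauchy's estimate on $|z|=1/k$ gives

$$1\le Ck^re^{\gamma k}\|Q\|_\infty\le Ck^4e^{\gamma k}\|Q\|_{L^1(I)}.$$

Since $h$ is Lipschitz and onto $I$, we have $\|Q\|_{L^1(I)}\le C\|Q(h)\|_{L^1}$. By (A.8),

$$\rho_r(b,\xi)\ge cb^rk^{-4}e^{-\gamma k}\qquad\text{if }C^k\zeta_k(b)\le\xi.\tag{A.10}$$

For the reverse direction, transfer $T_{k-2}$ affinely to $I$ and normalize it to a polynomial $u$ with $u(0)=1$. Then $|u|\le Ce^{-\gamma k}$ on $I$. Its roots lie in $I$, so $|\dot u(0)|\le Ck$ and its absolute coefficient sum is at most $C^k$. Using $xu\{1-\dot u(0)x\}$ and $x^2u$ in (A.9) gives

$$\rho_r(b,\xi)\le Cb^rke^{-\gamma k}+\xi C^k\sqrt{k!}\,b^{-k}.\tag{A.11}$$

*Step 4. Choice of degree in (ii).* Fix $\delta\in(0,1)$. For fixed $b$, take $k=\lceil(1+\delta)\ell_n\rceil$ in (A.10) and $k=\lfloor(1-\delta)\ell_n\rfloor$ in (A.11). Since $\sqrt{k!}=n^{(1\pm\delta)/2+o(1)}$, letting $\delta\downarrow0$ gives the stated rate.

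For the global rate, write $b=e^{-x}$ and $y_n=\sqrt{2r\gamma\log n}$. Taking $x=y_n/(2r)$ and $k=\lceil(1+\delta)\log n/(2x)\rceil$ in (A.10) gives the lower bound $\exp\{-(1+\delta/2+o(1))y_n\}$.

For the upper bound, use $\rho_r\le Cb^r$ if $rx\ge y_n$. Otherwise set

$$\bar x=\max(x,\delta\sqrt{\log n}),\qquad k=\lfloor(1-\delta)\log n/(2\bar x)\rfloor.$$

Then $k\asymp\sqrt{\log n}$, and the second term of (A.11) is at most $n^{-\delta/2+o(1)}$. For the first term, the arithmetic–geometric mean inequality gives

$$rx+\gamma k\ge\sqrt{1-\delta}\,y_n-r\delta\sqrt{\log n}-\gamma.$$

Let $\delta\downarrow0$. ∎

### A.6. Proof of Theorem 4

*Step 1. Upper bound.* Put $N_0(t)=\int_0^t\lambda\psi$ for $t\le\tau_1$. The Nelson–Aalen estimator from the incident cohort, clipped at a uniform bound for $N_0$, has expected supremum error at most $Cm^{-1/2}$. Add $\sqrt{m/n}\,\sup|N_0-N_0'|$ to the distance (3.1), and define $\hat\theta$ as before. All of Section A.2 remains valid.

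We can now apply (A.5) on $[0,\tau_1]$ as well, with $N_0$ in place of $N$. Its first integral has seminorm at most $Cb\epsilon\sqrt{n/m}$, so Gronwall's inequality gives

$$\|f_0\|\le C\big(\xi+b\epsilon\sqrt{n/m}\big).$$

Since $f_0$ is the log ratio of the two normal densities, $|\mu-\mu'|\le C\|f_0\|$. Together with the bound from Sections A.2 and A.4, the risk at $|\beta|=b$ is at most

$$CD\big[n^{-1/2}+\min\{bm^{-1/2},\ n^{-1/2}b^{1-d}\}\big].$$

The minimum is at most

$$m^{-1/2}(m/n)^{1/(2d)}=n^{-1/2}(n/m)^{(d-1)/(2d)}.$$

This suffices for $b\le n^{-\kappa/(4d)}$, where $D$ is bounded. For larger $b$, the risk is at most $n^{-1/2+\kappa(d-1)/(4d)+o(1)}$. That is of smaller order because $n/m\ge n^\kappa$.

*Step 2. Lower bound.* Choose $w_0$ with $|w_0|\le1$ that annihilates $\mathcal P_{d-1}$ and has $\int hw_0\ne0$. Use (A.6) with $\mu=0$, $w=w_0/\sqrt m$ and $b=(m/n)^{1/(2d)}$. By (A.7) and Lemma A.1(iii),

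$$\|f_{\tau_1}\|\le C\delta b^d/\sqrt m=C\delta/\sqrt n.$$

The truncated sample therefore contributes at most $C\delta^2$ to the divergence.

For an incident subject, the divergence between the two normal laws is at most $C\delta^2/m$. The survival time adds

$$E\int\{\lambda'-1-\log\lambda'\}\,e^{bh^TA}I(Y\ge t)\,dt\le C\delta^2/m.$$

The total divergence is thus at most $C\delta^2$, while $|\mu-\mu'|\ge c\delta b/\sqrt m$. The two-point argument completes the proof. ∎
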